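# SHARP LIMITS ON PIVOTS AND SEARCH DIRECTIONS FOR CONJUGATE GRADIENT STEPS OF BOUNDED DIMENSION

Claude

*Autonomous unpublished manuscript*

Planar conjugate gradient (CG) methods avoid a small pivot in an indefinite Newton equation by taking a two-dimensional step. We determine what steps of dimension at most $s$ can guarantee in exact arithmetic, for a symmetric matrix whose eigenvalues have moduli in $[\lambda_m,\lambda_M]$, with $\kappa=\lambda_M/\lambda_m<\infty$.

If $s/\kappa\to0$, the largest pivot threshold that can always be met is asymptotically between $(s-1)\lambda_m^2/\lambda_M$ and $s\lambda_m^2/\lambda_M$. For search directions obtained by reversing negative curvatures, with orthogonal bases within each step and a complete inner iteration, the best worst-case length is of order $(\kappa+\kappa^2/s)/\lambda_M$ per unit gradient. The best worst-case cosine with the negative gradient is of order $(\kappa+\kappa^2/s)^{-1/2}$.

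These results rest on the solution of an extremal problem. For a fixed compact subinterval of a fixed spectral gap, the largest number of consecutive Lanczos steps with a Ritz value in that subinterval is $\lambda_M$ times an explicit elliptic integral, up to an additive term that stays bounded as $\lambda_M\to\infty$.

Keywords: Newton's equation; Planar conjugate gradient method; Look-ahead; Ritz values; Lower bounds

AMS Subject Classification: 90C30, 65F10, 42C05

## 1 INTRODUCTION

We are concerned with the limits of CG-type methods for Newton's equation in the minimization of a nonconvex function $f$. At the current point $y$, we write this equation as

$$Ax=b,\qquad A=\nabla^2f(y)\in\mathbb R^{n\times n},\quad b=-\nabla f(y)\ne0. \tag{1}$$

If $A$ is indefinite, the pivot $|p^TAp|/\|p\|^2$ of a CG direction $p$ may be tiny even when $A$ is well conditioned. Planar methods [8,12,14], composite steps [3] and Bunch's pivoting [4] then advance by two dimensions at once. Look-ahead methods, which originate in Ref. [15], allow longer steps.

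Fasano [8] takes a planar step when

$$|p^TAp|\le\varepsilon\|p\|^2, \tag{2}$$

and asks how $\varepsilon$ should be chosen. His analysis requires $\varepsilon\le\lambda_m/(2\kappa^3)$. Following Grippo *et al.* [11], he then changes the signs of some inner steps, in order to obtain a *gradient related* direction $d$:

$$b^Td\ge q_1\|b\|^2,\qquad \|d\|\le q_2\|b\|. \tag{3}$$

With the above threshold, his constant $q_2$ is at least $8n\kappa^4/\lambda_M$. We ask how far $\varepsilon$ and $q_2$ can be improved, even if planes are replaced by subspaces of any dimension up to $s$.

The answer depends on how long a Ritz value can remain near zero. The closest results we know concern two consecutive steps. Greenbaum *et al.* [10] showed that two consecutive Lanczos matrices cannot both be nearly singular. Building on Ambroladze [1], Denisov and Simon [7] proved that one of them has no eigenvalue of modulus less than $\lambda_m^2/(\lambda_m+\sqrt2\,\beta)$, where $\beta\le\lambda_M$ is a recurrence coefficient. Thus planar pivots of order $\lambda_m^2/\lambda_M$ are attainable. These estimates give no further gain from longer steps. Residual bounds for selected steps are in Refs. [6,13], and gradient related directions based on $2\times2$ pivots are studied in Ref. [5].

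We prove the following results.

- The longest run of steps with a Ritz value in a fixed compact subinterval of a fixed gap is determined up to a bounded additive term (Theorems 3.1 and 3.2). For the subinterval $[-h\lambda_m,h\lambda_m]$, with $0<h<1$ fixed and $\kappa\to\infty$, its length is
$$\kappa\,\frac{\arcsin h}{\sqrt{1-h^2}}+O(1).$$
- For $s=o(\kappa)$, the best pivot threshold is asymptotically between $(s-1)\lambda_m^2/\lambda_M$ and $s\lambda_m^2/\lambda_M$ (Theorem 4.2).
- For directions obtained by reversing curvatures, the best $q_2$ has order $(\kappa+\kappa^2/s)/\lambda_M$ for all $s\ge2$. The best cosine has order $(\kappa+\kappa^2/s)^{-1/2}$, provided the first step uses an orthogonal basis and the iteration goes beyond $\operatorname{span}\{b\}$ (Theorems 5.1 and 5.2).

The spectral direction $|A|^{-1}b$ has worst-case length $\kappa\|b\|/\lambda_M$ and worst-case cosine $2\sqrt\kappa/(1+\kappa)$. Hence steps of dimension proportional to $\kappa$ are necessary and sufficient for curvature reversal to match it up to constants. Methods that add curvature to $A$, such as Ref. [2], are outside the class we consider.

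Throughout, $A$ is symmetric, arithmetic is exact, and $\|\cdot\|$ is the Euclidean norm. Our steps are exact Galerkin steps, whereas the practical algorithm of Ref. [8] keeps the formulae derived for $p^TAp=0$. We denote by $\mathcal C$ the class of systems (1), of any order, whose eigenvalues satisfy $0<\lambda_m\le|\lambda|\le\lambda_M$. We set
$$\kappa=\lambda_M/\lambda_m,\qquad \Gamma=\kappa+\kappa^2/s.$$

Section 2 defines the methods. Section 3 solves the extremal problem for Ritz values, and Sections 4 and 5 apply it to thresholds and directions. Open points are listed in Section 6, and one proof is deferred to the Appendix.

## 2 STEPS OF BOUNDED DIMENSION: PRELIMINARIES

Let $\mathcal K_k=\operatorname{span}\{b,\dots,A^{k-1}b\}$, and let $N$ be the largest dimension of these spaces. Normalize $\|b\|=1$. In the Lanczos basis, $b=e_1$ and the restriction of $A$ to $\mathcal K_N$ is a *Jacobi matrix* $J$. That is, $J$ is symmetric and tridiagonal, with diagonal entries $a_1,\dots,a_N$ and off-diagonal entries $\beta_1,\dots,\beta_{N-1}>0$. Its eigenvalues are eigenvalues of $A$. Conversely, every Jacobi matrix gives a system with $b=e_1$.

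Let $T_k$ be the leading block of $J$ of order $k$. Its eigenvalues are the *Ritz values* at step $k$. Let $S_k$ be $T_k^{-1}$ padded with zeros, and $\sigma_k=\|S_k\|$. We set $S_0=0$, and $\sigma_k=\infty$ if $T_k$ is singular.

For $s\ge2$, an *$s$-partition* is a sequence of *cuts* $0=k_0<k_1<\cdots$, ending at $N$, such that $k_j-k_{j-1}\le s$ and each $T_{k_j}$ is nonsingular. Its $j$th step takes place in
$$E_j=\{p\in\mathcal K_{k_j}:\ p^TAz=0\text{ for all }z\in\mathcal K_{k_{j-1}}\}.$$
The *pivot* of this step is the smallest modulus of an eigenvalue of the orthogonal compression of $A$ to $E_j$. For a one-dimensional step, it is the quantity compared with $\varepsilon$ in Eq. (2). Planar methods correspond to $s=2$.

Choose an $A$-conjugate basis of each $E_j$, and stop after $j\ge1$ steps. Summing over the basis vectors of $E_1,\dots,E_j$, we have the first relation below, and we define $H$ and $d$ by the other two:

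$$S_{k_j}=\sum_p\frac{pp^T}{p^TAp},\qquad H=\sum_p\frac{pp^T}{|p^TAp|},\qquad d=Hb. \tag{4}$$

We call $d$ a *reversed direction*. For one-dimensional steps it is the direction of Ref. [11]. Clearly,

$$z^THz\ge|z^TS_{k_i}z|\qquad\text{for all } z \text{ and all } i\le j. \tag{5}$$

Taking orthonormal eigenvectors of the compression as the basis of $E_j$, we also obtain

$$(\text{pivot of step }j)^{-1}=\|S_{k_j}-S_{k_{j-1}}\|\le\sigma_{k_j}+\sigma_{k_{j-1}}. \tag{6}$$

If $\|J\|\le\lambda_M$, then every vector $\xi$ satisfies

$$2\sum_{k<N}\beta_k\xi_k\xi_{k+1}\le\lambda_M\|\xi\|^2. \tag{7}$$

Indeed, the left side equals $(\xi^TJ\xi-\tilde\xi^TJ\tilde\xi)/2$, where $\tilde\xi_k=(-1)^k\xi_k$.

Define the Lanczos polynomials by $P_0=1$ and
$$\beta_kP_k(x)=(x-a_k)P_{k-1}(x)-\beta_{k-1}P_{k-2}(x),$$
with $\beta_0=0$ and $\beta_N=1$. The zeros of $P_k$ are the eigenvalues of $T_k$, and they are simple. Put
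$$\pi_k(x)=(P_0(x),\dots,P_{k-1}(x))^T,\qquad Q_k(x,y)=\pi_k(x)^T\pi_k(y).$$
The Christoffel–Darboux formula, which is also the main tool of Ref. [7], reads

$$(y-x)Q_k(x,y)=\beta_k\,[P_k(y)P_{k-1}(x)-P_k(x)P_{k-1}(y)]. \tag{8}$$

Tridiagonality gives the following implication:

$$(Jz)_1=\dots=(Jz)_{k-1}=0\quad\Longrightarrow\quad(z_1,\dots,z_k)^T=z_1\pi_k(0). \tag{9}$$

For points $x_1<x_2<x_3<x_4$ we write $x_{ji}=x_j-x_i$ and, when $k$ is understood, $Q_{ij}=Q_k(x_i,x_j)$. The next lemma uses classical total positivity ideas [9]; part (a) is well known.

**LEMMA 2.1** *Suppose $J$ has no eigenvalue in $(-\mu,\mu)$. Let $1\le k\le N$, and let $G_k$ be the leading block of $J^{-1}$ of order $k$. Then*

$$(I-xG_k)\pi_k(x)=c(x)\pi_k(0),\qquad c(x)>0,\quad |x|<\mu. \tag{10}$$

*Moreover, for arguments in $(-\mu,\mu)$:*

(a) *$Q_k(x,y)>0$, and $P_k$ has at most one zero in $(-\mu,\mu)$;*

(b) *$Q_{13}Q_{24}\le Q_{12}Q_{34}$;*

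(c) *if $|x|\le h\mu$ with $h<1$, then $Q_k(x,x)Q_k(-x,-x)\le\left(\frac{1+h}{1-h}\right)^2Q_k(x,-x)^2$.*

*Proof* Pad $\pi_k(x)$ with zeros and apply Eq. (9) to $z=(I-xJ^{-1})\pi_k(x)$. This gives Eq. (10) with a continuous $c$ such that $c(0)=1$. Since $\|G_k\|\le1/\mu$, the matrix $I-xG_k$ is nonsingular. Hence $c$ does not vanish, and it is positive.

Diagonalizing $G_k$ now gives
$$Q_k(x,y)=c(x)c(y)\sum_i\frac{\nu_i}{(1-x\zeta_i)(1-y\zeta_i)},\qquad|\zeta_i|\le1/\mu,$$
where the $\nu_i\ge0$ are not all zero. Thus $Q_k>0$, and two zeros of $P_k$ would contradict Eq. (8).

By the Cauchy–Binet formula, $Q_{12}Q_{34}-Q_{13}Q_{24}$ is a positive multiple of
$$\sum_{i<j}\frac{\nu_i\nu_j\,x_{41}x_{32}(\zeta_i-\zeta_j)^2}{\prod_{r=1}^4(1-x_r\zeta_i)(1-x_r\zeta_j)}\ge0.$$
Finally, (c) holds because $(1+x\zeta_i)/(1-x\zeta_i)$ and its reciprocal are at most $(1+h)/(1-h)$. ■

After a shift of $J$, parts (a) and (b) apply to any spectral gap.

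## 3 PERSISTENCE OF RITZ VALUES IN A SPECTRAL GAP

Fix $x_1<x_2<x_3<x_4$ and set
$$w_-=x_{21}x_{43},\quad w_+=x_{31}x_{42},\quad\Omega_1=x_{21}x_{31},\quad\Omega_2=x_{42}x_{43},$$

$$\varphi(w)=w(w+\Omega_1)(w+\Omega_2),\qquad\mathcal I=\int_{w_-}^{w_+}\frac{dw}{2\sqrt{\varphi(w)}}. \tag{11}$$

**THEOREM 3.1** *Let $\|A\|\le\lambda_M$, and suppose $A$ has no eigenvalue in $(x_1,x_4)$. If each of $s$ consecutive matrices $T_k$ has an eigenvalue in $[x_2,x_3]$, then*

$$s\le\lambda_M\,\mathcal I+1+\tfrac54\log(w_+/w_-). \tag{12}$$

*Proof* The right side is continuous in the $x_i$. We may therefore move $x_1,x_4$ slightly inwards and $x_2,x_3$ slightly outwards. Then all four points lie inside the gap, and the Ritz values in question lie in $(x_2,x_3)$.

Let the steps be $k=m,\dots,m+s-1$, so that $m+s\le N$. For each of them, Lemma 2.1(a) shows that $P_k$ has one sign at $x_1,x_2$ and the opposite sign at $x_3,x_4$. Consider the cross ratio
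$$w_k=w_-\,\frac{Q_{12}Q_{34}}{Q_{13}Q_{24}}.$$
By Eq. (8), the numbers $x_{ji}Q_{ij}$ are the minors of a $2\times4$ matrix. Plücker's identity gives
$$w_+Q_{13}Q_{24}=w_-Q_{12}Q_{34}+x_{41}x_{32}Q_{14}Q_{23}.$$
Together with Lemma 2.1 and the relation $Q_{k+1}(x,y)=Q_k(x,y)+P_k(x)P_k(y)$, this yields
$$w_-\le w_m<w_{m+1}<\dots<w_{m+s}<w_+.$$
We claim that this growth cannot be slow:

$$\beta_k^2(w_k-w_{k-1})(w_{k+1}-w_k)\ge\frac{w_{k-1}}{w_k}\,\varphi(w_k),\qquad m<k<m+s. \tag{13}$$

Fix such a $k$. Put $p_i=P_{k-1}(x_i)$ and $F_i=\beta_kP_k(x_i)/p_i$. The four numbers $F_i$ have the same sign, and
$$x_{ji}Q_{ij}=p_ip_j(F_j-F_i).$$
Positivity of $Q_{12}$, $Q_{34}$ and $Q_{14}$ gives $F_3<F_4<F_1<F_2$. Moreover,

$$\frac{Q_{k-1}(x_i,x_j)}{Q_{ij}}=1-\frac{x_{ji}}{F_j-F_i},\qquad\frac{Q_{k+1}(x_i,x_j)}{Q_{ij}}=1+\frac{x_{ji}F_iF_j}{\beta_k^2(F_j-F_i)}, \tag{14}$$

and all these ratios are positive. The substitution $(x_i,F_i)\to(-x_{5-i},-F_{5-i})$ preserves these relations, the cross ratios and $\varphi$. So we may assume that $F_i>0$. Define
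$$R=\frac{F_4-F_3}{F_1-F_3},\qquad R'=\frac{F_2-F_1}{F_2-F_4}.$$
Both lie in $(0,1)$, and their product is $z=w_k/w_+$.

By Eq. (14), each of $w_k/w_{k-1}$ and $w_{k+1}/w_k$ is a product of four factors greater than one. In the first product we keep only the index pairs $34$ and $13$, and in the second only $12$ and $24$. Using $(1+\delta)/(1-\delta')\ge1+\delta+\delta'$ for $\delta\ge0$ and $0\le\delta'<1$, we get
$$\frac{w_k}{w_{k-1}}-1\ge\frac{x_{43}}{F_4-F_3}+\frac{x_{31}}{F_1-F_3}=\frac{x_{43}/R+x_{31}}{F_1-F_3},$$
$$\beta_k^2\Big(\frac{w_{k+1}}{w_k}-1\Big)\ge\frac{F_2}{F_2-F_4}\Big(\frac{x_{21}F_1}{R'}+x_{42}F_4\Big)\ge(F_1-F_3)\Big(\frac{x_{21}}{R'}+x_{42}R\Big).$$
The last inequality uses $F_1\ge F_1-F_3$ and $F_4\ge R(F_1-F_3)$. Since $R\ge z$, the product of the two lower bounds is at least
$$\frac{(x_{43}+x_{31}z)(x_{21}+x_{42}z)}{z}=\frac{\varphi(w_k)}{w_k^2}.$$
This proves Eq. (13).

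For $m<k\le m+s$, let $\tau_k$ be the part of the integral (11) over $[w_{k-1},w_k]$, and let $\ell_k=\log(w_k/w_{k-1})$. The function $\varphi$ increases, so $\tau_k\ge(w_k-w_{k-1})/(2\sqrt{\varphi(w_k)})$. Also, $\varphi(w)/w^3$ decreases. Hence Eq. (13) implies
$$2\beta_k\sqrt{\tau_k\tau_{k+1}}\ge e^{-\ell_k/2-3\ell_{k+1}/4}\ge1-\tfrac12\ell_k-\tfrac34\ell_{k+1}.$$
Sum over $m<k<m+s$. By Eq. (7) with $\xi_k=\sqrt{\tau_k}$, the left side is at most $\lambda_M\mathcal I$. The right side is at least $s-1-\frac54\log(w_+/w_-)$. ■

To show that Eq. (12) is sharp, we prescribe the cross ratios and recover the matrix from them.

**THEOREM 3.2** *For every $s\ge2$ there is a Jacobi matrix $J$ of order $s+1$ with the following properties. It has no eigenvalue in $(x_1,x_4)$. For $k\le s$, the block $T_k$ has the eigenvalue $x_3$ if $k$ is odd and $x_2$ if $k$ is even. Finally,*

$$\|J\|\le\frac{s}{\mathcal I}\,e^{2x_{41}\mathcal I/s}+3\max\{|x_2|,|x_3|\}. \tag{15}$$

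*Proof* Let $\eta=\mathcal I/s$. Choose $w_-=w_1<\dots<w_{s+1}=w_+$ so that each interval $[w_k,w_{k+1}]$ contributes $\eta$ to the integral (11). Put $z_k=w_k/w_+$ and
$$(\theta_k,\rho_k,t_k,\Omega_k)=\begin{cases}(x_3,x_{21},x_{42},\Omega_1),&k\text{ odd},\\(x_2,x_{43},x_{31},\Omega_2),&k\text{ even}.\end{cases}$$
For $1\le k\le s$, define the positive numbers
$$\gamma_k=t_k\frac{\Omega_k+w_{k+1}}{w_{k+1}-w_k},\qquad X_{k+1}=t_k\frac{\Omega_k+w_k}{w_{k+1}-w_k}.$$
Since $t_k\Omega_k=\rho_kw_+$, they satisfy

$$X_{k+1}=\gamma_k-t_k,\qquad z_{k+1}X_{k+1}=\gamma_kz_k+\rho_k. \tag{16}$$

With $\gamma_0=\gamma_1x_{43}/x_{42}$, the entries of $J$ are
$$\beta_1^2=\gamma_0x_{32},\qquad\beta_k^2=\gamma_kz_kX_k\quad(2\le k\le s),$$
$$a_2=\theta_2+\gamma_0,\qquad a_{s+1}=\theta_{s+1}+(-1)^sX_{s+1},\qquad a_k=\theta_k\ \text{ otherwise}.$$

*Ritz values.* The diagonal entries in the $LDL^T$ factorization of $xI-J$ satisfy $f_{k+1}(x)=x-a_{k+1}-\beta_k^2/f_k(x)$. The first two are
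$$f_1(x)=x-x_3,\qquad f_2(x)=(x-x_2)\Big(1-\frac{\gamma_0}{x-x_3}\Big).$$
Thus $P_k(\theta_k)=0$ for $k=1,2$. For $3\le k\le s$ we have $a_k=\theta_k=\theta_{k-2}$, so the three-term recurrence gives $P_k(\theta_k)=0$.

*The gap.* For $2\le k\le s$, induction with Eq. (16) gives
$$(f_k(x_1),f_k(x_4))=\begin{cases}(-z_kX_k,\,-X_k),&k\text{ even},\\(X_k,\,z_kX_k),&k\text{ odd}.\end{cases}$$
Since $z_{s+1}=1$, the same computation and the choice of $a_{s+1}$ give $f_{s+1}(x_1)=f_{s+1}(x_4)=0$. Hence $x_1$ and $x_4$ are eigenvalues of $J$. The signs of $f_k(x_1)$ and $f_k(x_4)$ differ only for $k=1$. By Sylvester's law of inertia, $J$ has exactly one eigenvalue in $[x_1,x_4)$, namely $x_1$.

*The norm.* Let $q=e^{2x_{41}\eta}$ and $M=q/(2\eta)$. The convex function $\varphi(w)/w^2$ equals $x_{41}^2$ at both $w_-$ and $w_+$. Thus $\sqrt{\varphi(w)}\le x_{41}w$ between them, and
$$w_{k+1}\le qw_k,\qquad w_{k+1}-w_k\ge2\eta\sqrt{\varphi(w_k)}.$$
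For $2\le k\le s$, we have $t_{k-1}t_k=w_+$, so
$$\beta_k^2=\frac{w_k(\Omega_{k-1}+w_{k-1})(\Omega_k+w_{k+1})}{(w_k-w_{k-1})(w_{k+1}-w_k)}.$$
The numerator is at most $q^2\sqrt{\varphi(w_{k-1})\varphi(w_k)}$, whence $\beta_k\le M$. Similarly,
$$\gamma_0\le M\,\frac{x_{43}(\Omega_1+w_-)}{\sqrt{\varphi(w_-)}}=M,\qquad X_{s+1}\le M\,\frac{t_s(\Omega_s+w_+)}{\sqrt{\varphi(w_+)}}=M.$$
Now use $2\beta_1|\xi_1\xi_2|\le\gamma_0\xi_1^2+x_{32}\xi_2^2$, and $2\beta_k|\xi_k\xi_{k+1}|\le M(\xi_k^2+\xi_{k+1}^2)$ for $k\ge2$. We obtain $\|J-\operatorname{diag}(\theta_k)\|\le2M+x_{32}$, and Eq. (15) follows. ■

For fixed $x_i$, the right side of Eq. (15) is $s/\mathcal I+O(1)$. Therefore **the longest possible run has length $\lambda_M\mathcal I+O(1)$** as $\lambda_M\to\infty$.

As an illustration, $s=2$ and $(x_1,\dots,x_4)=(-2,-1,1,2)$ give
$$J=\begin{pmatrix}1&\sqrt6&0\\\sqrt6&2&2\sqrt3\\0&2\sqrt3&4\end{pmatrix}.$$
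The spectra of $T_1$, $T_2$ and $J$ are $\{1\}$, $\{-1,4\}$ and $\{-2,2,7\}$.

In what follows we use the points $\lambda_m(-1,-h,h,1)$. For these, $\Omega_1=\Omega_2=(1-h^2)\lambda_m^2$, and the substitution $w=u^2$ gives
$$\mathcal I=\frac{\arcsin h}{\lambda_m\sqrt{1-h^2}},\qquad\frac{w_+}{w_-}=\Big(\frac{1+h}{1-h}\Big)^2.$$

We record two consequences. First, for $h\le1/2$, Eq. (12) gives $s-1\le h(1.21\kappa+5.5)<7\kappa h$. Take $h=\min\{1/2,\nu/(7\kappa)\}$, where $\nu\ge1$. Then, for a system in $\mathcal C$, any $\nu+1$ consecutive indices in $\{1,\dots,N\}$ include one with

$$\lambda_M\sigma_k\le\max\{2\kappa,\ 7\kappa^2/\nu\}. \tag{17}$$

Second, let $J(s,h)$ be the matrix of Theorem 3.2 for the points $(-1,-h,h,1)$. If $h\le1/4$, then $h\le\mathcal I\le1.05h$, so

$$\|J(s,h)\|\le(s/h)\,e^{4.2h/s}+3h. \tag{18}$$

## 4 THE LARGEST ADMISSIBLE PIVOT THRESHOLD

Let $\varepsilon^*(s)$ be the largest number such that every system in $\mathcal C$ has an $s$-partition whose pivots are all at least $\varepsilon^*(s)$. For any larger threshold, there is a system on which no choice of steps meets it.

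By Eq. (6), a pivot involves two cuts, and bounding them separately would lose a factor of two. We therefore need a bound on sums of the $\sigma_k$. It relies on the classical form of the inverse of a Jacobi matrix [9]. Put
$$u_k=P_{k-1}(0),\qquad U_k=\|\pi_k(0)\|,\qquad v=J^{-1}e_1,\qquad\omega_k=2\beta_k|v_kv_{k+1}|.$$

**LEMMA 4.1** *For a system in $\mathcal C$ with $\lambda_M=1$:*

(a) *$\min\{\sigma_{k-1},\sigma_k\}\le\kappa+U_k^2\omega_k$ for $2\le k<N$;*

(b) *$U_l^2\sum_{k=l}^{N-1}\omega_k\le\kappa^2$ for $1\le l\le N$;*

(c) *$l'-l\le2\kappa\,U_{l'}/U_l$ for $1\le l\le l'\le N$.*

*Proof* By Eq. (9), $(J^{-1})_{ij}=u_iv_j$ for $i\le j$. Let $V_l^2=\sum_{k\ge l}v_k^2$. The submatrix of $J^{-1}$ with rows $i\le l$ and columns $j\ge l$ has norm $U_lV_l$, so $U_lV_l\le\kappa$. By Eq. (7), $\sum_{k\ge l}\omega_k\le V_l^2$. This proves (b).

The recurrences for $u$ and $v$ give

$$\beta_k(u_kv_{k+1}-u_{k+1}v_k)=1,\qquad1\le k<N. \tag{19}$$

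Since $\beta_k\le1$, summing over $l\le k<l'$ and applying the Cauchy–Schwarz inequality gives $l'-l\le2U_{l'}V_l$. This proves (c).

We have $T_kG_k=I-\beta_kv_{k+1}e_k\pi_k(0)^T$ and $T_k\pi_k(0)=-\beta_ku_{k+1}e_k$. Hence, if $u_{k+1}\ne0$,
$$T_k^{-1}=G_k-\frac{v_{k+1}}{u_{k+1}}\pi_k(0)\pi_k(0)^T,\qquad\sigma_k\le\kappa+U_k^2\Big|\frac{v_{k+1}}{u_{k+1}}\Big|.$$
One of the two terms in Eq. (19) has modulus at least $1/2$. Thus $|v_k/u_k|\le\omega_k$ or $|v_{k+1}/u_{k+1}|\le\omega_k$, which proves (a). ■

**THEOREM 4.2** *Let $s\ge2$ and $\kappa$ vary so that $s/\kappa\to0$. Then*
$$(1-o(1))\,(s-1)\frac{\lambda_m^2}{\lambda_M}\ \le\ \varepsilon^*(s)\ \le\ (1+o(1))\,s\,\frac{\lambda_m^2}{\lambda_M}.$$

*Proof* For the upper bound, scale so that $\lambda_m=1$. Fix $\delta>0$ and take $h=(1+\delta)s/\kappa$. By Eq. (18), the system $(J(s,h),e_1)$ eventually belongs to $\mathcal C$. The first step of any $s$-partition has compression $T_{k_1}$ with $k_1\le s$. Its pivot is therefore at most $h$.

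For the lower bound, scale so that $\lambda_M=1$, and put $h=\sqrt{s/\kappa}$ and $x=h\lambda_m$. Call an index $k$ *safe* if $\sigma_k<\kappa/h$. The indices $0$ and $N$ are safe. We cut at every safe index.

Let $m,\dots,l-1$ be a maximal run of unsafe indices. For each of them, $P_k$ has exactly one zero in $[-x,x]$, so $P_k(x)P_k(-x)\le0$. Hence $0<Q_l(x,-x)\le Q_m(x,-x)$. By Lemma 2.1(c) and the Cauchy–Schwarz inequality,
$$Q_l(x,x)Q_l(-x,-x)\le\Big(\frac{1+h}{1-h}\Big)^2Q_m(x,x)Q_m(-x,-x).$$
Since $Q_m(-x,-x)\le Q_l(-x,-x)$, we get $\|\pi_m(x)\|\ge(1-O(h))\|\pi_l(x)\|$. By Eq. (10), the unit vectors along $\pi_l(x)$ and $\pi_l(0)$ differ by $O(h)$. Comparing their first $m$ entries gives
$$U_m\ge(1-O(h))U_l.$$
All the implied constants are absolute.

At an unsafe index we have $\kappa\le h\sigma_k$. Parts (a) and (b) of Lemma 4.1 therefore give
$$\sum_{m<k<l}\min\{\sigma_{k-1},\sigma_k\}\le\frac{U_l^2}{1-h}\sum_{k\ge m}\omega_k\le(1+O(h))\kappa^2.$$
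Some residue class modulo $s-1$, possibly empty, contributes at most $(1+O(h))\kappa^2/(s-1)$ to this sum. For each $k$ in this class, cut at whichever of $k-1$ and $k$ has the smaller $\sigma$.

Consecutive cuts, including the safe cuts $m-1$ and $l$, are then at most $s$ apart. By Eq. (6), every reciprocal pivot is at most
$$(1+O(h))\frac{\kappa^2}{s-1}+\frac{2\kappa}{h}.$$
Since $\kappa/h=h\kappa^2/s$, the result follows. ■

For planar steps, the optimal threshold is thus asymptotically between $\lambda_m/\kappa$ and $2\lambda_m/\kappa$, whereas Ref. [8] uses at most $\lambda_m/(2\kappa^3)$. If also $s\to\infty$, then $\varepsilon^*(s)\sim s\lambda_m^2/\lambda_M$.

The partition in the proof is chosen with hindsight. The next section gives a rule that inspects only the next $s$ indices and loses an absolute constant.

## 5 APPLICATION TO SEARCH DIRECTIONS WITHIN OPTIMIZATION

The following lower bounds hold even if the partition is chosen with full knowledge of $A$.

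**THEOREM 5.1** *There are absolute constants $c,C>0$ such that, for all $s\ge2$ and $\kappa>1$:*

(a) *For some system in $\mathcal C$, every reversed direction of every $s$-partition satisfies*
$$\|d\|\ge c\,\Gamma\|b\|/\lambda_M.$$

(b) *For some system in $\mathcal C$, every reversed direction of every $s$-partition satisfies*
$$b^Td\le C\,\Gamma^{-1/2}\|b\|\|d\|,$$
*provided the conjugate basis of $E_1$ is orthogonal and the iteration stops at a cut $k_j\ge2$.*

*Proof* Scale so that $\lambda_m=1$ and $\lambda_M=\kappa$.

Suppose first that $s>\kappa/32$, so that $\Gamma\le33\kappa$. Take $A=\operatorname{diag}(1,\kappa)$. For (a), let $b=e_1$, which gives $d=b$. For (b), let $b=(1,\sqrt\kappa)^T$. Then $d=A^{-1}b$, and the cosine is $2\sqrt\kappa/(1+\kappa)$.

Now let $s\le\kappa/32$, so that $\kappa\ge64$ and $\Gamma\le2\kappa^2/s$. Put
$$h=8s/\kappa\le1/4,\qquad B=2J(s,h),\qquad\varepsilon=2h.$$
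By Eq. (18), the eigenvalues of $B$ have moduli in $[2,\kappa/2]$.

For $k\le s$, the leading block $B_k$ has an eigenvalue $\theta=\pm\varepsilon$. The polynomials of $B$ therefore satisfy $P_k(\varepsilon)P_k(-\varepsilon)=0$ for $1\le k\le s$, and so $Q_k(\varepsilon,-\varepsilon)=1$. Since $Q_k(x,x)\ge1$ for all $x$, Lemma 2.1(c) gives $Q_k(\theta,\theta)\le25/9$.

The eigenvector for $\theta$ is $\pi_k(\theta)$, so $e_1$ has spectral weight at least $9/25$ on it. By Lemma 2.1(a), all other eigenvalues of $B_k$ have modulus at least $2\ge4\varepsilon$. Consequently,

$$|e_1^TB_k^{-1}e_1|\ge\frac9{25\varepsilon}-\frac{16}{100\varepsilon}=\frac1{5\varepsilon},\qquad1\le k\le s. \tag{20}$$

For (a), take the system $(B,e_1)$. Applying Eq. (5) at the first cut gives
$$\|d\|\ge e_1^THe_1\ge\frac1{5\varepsilon}=\frac{\kappa}{80s}\ge\frac{\Gamma}{160\lambda_M}.$$

For (b), add a leading coordinate $e_0$. Put $a=\kappa/2$, $t=\sqrt{\varepsilon/a}=\sqrt{32s}/\kappa\le1/8$, and
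$$L=I+te_1e_0^T,\qquad A=L\operatorname{diag}(a,B)L^T,\qquad b=e_0.$$
Then $A$ is a Jacobi matrix. The system lies in $\mathcal C$ because $\|L\|,\|L^{-1}\|\le9/8$.

Write $b=Ax+r$, with $x=e_0/a$ and $r=-te_1$. The first cut $k\ge2$ is at most $s+1$. Since $L^{-1}r=r$, Eqs. (5) and (20) give
$$t\|Hr\|\ge r^THr\ge t^2|e_1^TB_{k-1}^{-1}e_1|\ge\frac1{5a}.$$

The vector $x$ lies in $E_1$. By Eq. (4), $y=HAx$ is obtained by changing some signs in the expansion of $x$ in the basis of $E_1$. This basis is orthogonal, so $\|y\|=1/a\le5t\|Hr\|$. From $d=y+Hr$ we obtain
$$\|d\|\ge(1-5t)\|Hr\|\ge\tfrac38\|Hr\|,\qquad b^Td=b^Ty+r^Ty+r^THr\le7t\|Hr\|.$$
The cosine is thus at most $19t\le152\,\Gamma^{-1/2}$. ■

By Eq. (6), all one-dimensional pivots of $(B,e_1)$ are at least $8s/\kappa$. The threshold $\lambda_m/(2\kappa^3)$ therefore triggers no planar step on this system, and part (a) also applies to the direction of Ref. [8].

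When a planar step is taken, the direction of Ref. [8] differs from Eq. (4), and its descent estimate needs a correction. For $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $b=e_1$, formulae (25)–(26) there give $d=0$. The proof of Theorem 5.1 there uses the inequality $|z^TAz|\ge\lambda_m\|z\|^2$, which fails for indefinite matrices.

Both of our lower bounds are attained, up to constants, by the following rule. It needs no knowledge of $\lambda_m$ or $\lambda_M$.

**Algorithm TN_Window**

**Data:** $A$, $b$, $s\ge2$.

**Step 1:** Set $\nu=\lfloor s/2\rfloor$, $k_0=0$, $j=1$, $d=0$.

**Step 2:** **If** $k_{j-1}+s\ge N$ **Then** set $k_j=N$. **Else** let $k_j$ minimize $\sigma_k$ over
$$W_j=\{k_{j-1}+s-\nu,\dots,k_{j-1}+s\}.$$

**Step 3:** For each $p$ in an orthonormal eigenbasis of the compression of $A$ to $E_j$, add $(p^Tb/|p^TAp|)\,p$ to $d$.

**Step 4:** **If** $k_j=N$ or a truncation test holds **Then** STOP. **Else** set $j\leftarrow j+1$ and go to Step 2.

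**THEOREM 5.2** *For every system in $\mathcal C$, every $s\ge2$ and every truncation test, algorithm TN_Window has all pivots at least $\lambda_M/(42\Gamma)$. Its direction satisfies*
$$b^Td\ge\frac{\|b\|^2}{\lambda_M},\qquad\|d\|\le\frac{1200\,\Gamma}{\lambda_M}\|b\|,\qquad b^Td\ge\frac{\|b\|\|d\|}{\sqrt{1200\,\Gamma}}.$$

*Proof* The proof is given in the Appendix. ■

Thus Eq. (3) holds with constants independent of $n$ and of the number of inner steps.

## 6 CONCLUSIONS AND PERSPECTIVES

A Ritz value can stay in a fixed compact part of a spectral gap for $\lambda_M\mathcal I+O(1)$ consecutive steps, and no longer. For CG-type methods in exact arithmetic, this makes the benefit of longer steps linear in their dimension, until that dimension is comparable to $\kappa$. In particular, for any fixed step dimension, the optimal orders of the pivot threshold and of the length of a reversed direction are the same as for planar steps.

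We have not determined the exact constant of $\varepsilon^*(s)$ for fixed $s$, which lies between $s-1$ and $s$, or its exact behavior when $s$ is proportional to $\kappa$. The absolute constants of Section 5 are not optimized. The effect of rounding errors also remains to be studied.

## A APPENDIX

We prove Theorem 5.2, with the scaling $\lambda_M=1$. Since $\nu\ge s/3$ and $\sigma_N\le\kappa$, Eq. (17) gives

$$\sigma_{k_j}\le21\Gamma\qquad\text{at every cut}. \tag{21}$$

The pivot bound follows from Eq. (6). Let $H_j$ be the contribution of step $j$ to $H$. The basis of $E_j$ is orthonormal, so $\|H_j\|\le\sigma_{k_{j-1}}+\sigma_{k_j}$.

We now bound $\|H\|$. Truncation only removes positive semidefinite terms, so we may consider the complete iteration. Give step $j$ the label $\lfloor\log_2U_{k_{j-1}+1}\rfloor$. Labels are nondecreasing, and we collect the steps with equal labels into a *group*.

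*One group.* Suppose a group consists of the steps $j_0,\dots,j_1$. Put $l=k_{j_0-1}+1$ and $l'=k_{j_1-1}+1$, so that $U_{l'}<2U_l$. Lemma 4.1(c) gives $l'-l\le4\kappa$. Every step except the final step of the iteration has dimension at least $\lceil s/2\rceil$. Hence $j_1-j_0\le8\kappa/s$.

For $j_0\le j\le j_1-2$ we have
$$l\le\min W_j,\qquad\max W_j\le\min W_{j+1}\le k_{j+1}<l'.$$
So these windows lie in $[l,l']$, and no pair $(k-1,k)$ is contained in two of them. By Lemma 4.1(a), each of the $\nu$ pairs in $W_j$ gives
$$\sigma_{k_j}\le\kappa+4U_l^2\omega_k.$$
Average over the pairs, sum over $j$, and apply Lemma 4.1(b):
$$\sum_{j=j_0}^{j_1-2}\sigma_{k_j}\le\frac{8\kappa^2}s+\frac{4\kappa^2}\nu\le20\Gamma.$$
The remaining cuts $k_{j_0-1}$, $k_{j_1-1}$ and $k_{j_1}$ are covered by Eq. (21). Therefore

$$\sum_{j=j_0}^{j_1}\|H_j\|\le2(20+63)\Gamma=166\Gamma. \tag{22}$$

*Different groups.* Number the groups consecutively. Let $l_g$ be the index $l$ of group $g$, and let $\Pi_g$ be the orthogonal projector onto the sum of its spaces $E_j$. Vectors in the range of $\Pi_g$ are supported on the coordinates less than $l_{g+1}$.

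Let $g'>g$, and let $p$ be in the range of $\Pi_{g'}$. Then $p$ is conjugate to $\mathcal K_{l_{g'}-1}$. By Eq. (9), its first $l_{g'}$ entries form the vector $p_1\pi_{l_{g'}}(0)$. Hence its first $l_{g+1}$ entries have norm at most $\|p\|\,U_{l_{g+1}}/U_{l_{g'}}$.

The labels of successive groups differ by at least one, so
$$\|\Pi_g\Pi_{g'}\|\le\min\{1,\,2^{2-|g-g'|}\}.$$
The norm of $\sum_g\Pi_g$ equals that of the symmetric block matrix $(\Pi_g\Pi_{g'})$. It is at most the largest row sum of the block norms, and hence at most $1+2(1+1+\frac12+\cdots)=7$. Together with Eq. (22), this gives
$$\|H\|\le7\cdot166\,\Gamma<1200\,\Gamma,$$
which proves the bound on $\|d\|$.

Finally, $b\in E_1$, and $H_1$ acts on $E_1$ as $|T_{k_1}|^{-1}$. Therefore $b^Td\ge b^TH_1b\ge\|b\|^2$. Since $\|d\|^2\le\|H\|\,b^Td$, we conclude that
$$\frac{(b^Td)^2}{\|b\|^2\|d\|^2}\ge\frac{b^Td}{\|H\|\,\|b\|^2}\ge\frac1{1200\,\Gamma}.\qquad■$$
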